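\documentclass[12pt, twoside, leqno]{article}

\usepackage{amsmath,amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oF}{\overline{F}}

\begin{document}

\baselineskip=17pt

\title{Characterizing utility-optimal dividend strategies for a Cram\'er-Lundberg risk process under a log-convexity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which dividend strategies with bounded rate maximize the discounted utility of dividends in the Cram\'er-Lundberg model for some strictly concave utility that vanishes at zero and satisfies the Inada conditions. We give the answer under a log-convexity condition, which holds for all claims with a continuous density and a decreasing failure rate. Apart from continuity, strict monotonicity up to the cap and simple endpoint conditions, an optimal rule is subject to a single inequality. Every rule with these properties is optimal for an explicit utility. For continuous log-convex densities we deduce that the discounted lifetime under the risk-neutral strategy is the sharp lower bound for the lifetimes under all these utilities. Examples show that this bound needs log-convexity of the density, and that without it the bound can fail by an arbitrarily large factor.
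\end{abstract}

\section{Introduction}\label{sec:intro}

The question of how an insurer should distribute its surplus goes back to De Finetti \cite{DeFin}. Hubalek and Schachermayer \cite{Hub} studied the expected utility of the dividend rate for Brownian reserves, and Baran and Palmowski \cite{BP} carried this criterion over to the Cram\'er-Lundberg model. We work in the setting of \cite{BP}. The regulated reserves and the ruin time are
\begin{equation*}
X_t=x+\mu t-\sum_{i=1}^{N_t}Y_i-\int_0^t c_s\,ds,\qquad \tau=\inf\{t\geq 0\colon X_t<0\}.
\end{equation*}
Here $x\geq0$, $N$ is a Poisson process with intensity $\lambda>0$, and the claims $Y_i$ are positive, i.i.d.\ and independent of $N$. They have distribution function $F$, tail $\oF=1-F$ and density $f$, and the net profit condition $\mu>\lambda\E Y_1$ holds.

Fix a cap $c_0>0$. A strategy $(c_t)$ is admissible if it is adapted and c\`adl\`ag, takes values in $[0,c_0]$, vanishes from time $\tau$ on, and lets ruin occur only through a claim. For a discount rate $\beta>0$ put
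\begin{equation*}
v_c(x)=\E_x\int_0^\tau e^{-\beta t}U(c_t)\,dt,\qquad v(x)=\sup_c v_c(x),
\end{equation*}
where the supremum runs over admissible strategies. Let $\cU$ be the class of continuous, strictly increasing and strictly concave functions $U$ on $[0,\infty)$ that are differentiable on $(0,\infty)$ and satisfy $U(0)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$.

For $U\in\cU$ the optimal rate is identified in \cite{BP} as $\gamma(X_t)$, where $\gamma=\min\{(U')^{-1}(v'),c_0\}$. Since $v$ is not explicit, this formula says little about $\gamma$. Even monotonicity of $\gamma$ enters the later paper \cite{BCP} as an assumption. We determine exactly how much can be proved about $\gamma$ for the class $\cU$, under the following condition.
\begin{enumerate}
\item[(A)] The density $f$ is continuous on $[0,\infty)$, and $K=\beta+\lambda\oF$ is strictly log-convex. That is, $k=\lambda f/K$ is strictly decreasing.
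\end{enumerate}
Since $k=(f/\oF)(1-\beta/K)$, condition (A) holds for all $\lambda$ and $\beta$ if $f$ is continuous and the failure rate $f/\oF$ is nonincreasing. This covers the continuous log-convex densities, such as the exponential, hyperexponential and Pareto (Lomax) ones.

We call $\gamma$ a \emph{regular rule} if it is continuous, $0<\gamma(0)\leq\mu$, and for some finite $s\geq0$ it increases strictly on $[0,s]$ and equals $c_0$ on $[s,\infty)$. For the strategy $c_t=\gamma(X_t)1_{\{t<\tau\}}$ define
\begin{equation}\label{eq:GL}
G_\gamma(x)=\lambda\,\E_x\int_0^\tau e^{-\beta t}f(X_t)\,dt,\qquad L_\gamma(x)=\E_x\int_0^\tau e^{-\beta t}\,dt.
\end{equation}
The function $L_\gamma$ is the discounted lifetime. The function $G_\gamma$ is the discounted density of the deficit at ruin, evaluated at zero. Neither involves a utility.

Our main result, Theorem \ref{thm:main}, states that under (A) the optimal strategies for utilities in $\cU$ are precisely those given by regular rules with
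\begin{equation}\label{eq:criterion}
\mu\,G_\gamma(0)<\beta+\lambda.
\end{equation}
For exponential claims with mean $1/\xi$ this reads $\E_0e^{-\beta\tau}<(\beta+\lambda)/(\mu\xi)$. The inequality is an infinitesimal form of the estimate $v(x)\geq e^{-(\beta+\lambda)(y-x)/\mu}v(y)$, $y>x$, by which Lipschitz continuity is proved in \cite[Lemma 2.1]{BP}. Thus that elementary estimate is the only quantitative restriction on the optimal strategy.

We then compare risk-averse shareholders with the risk-neutral one, who under (A) uses a threshold $b_*$. The level at which an optimal rule reaches $\min\{c_0,\mu\}$ has the sharp lower bound $b_*$. If $f$ is also log-convex, the risk-neutral lifetime is the sharp lower bound for $L_\gamma(x)$, for every $x$ and every cap (Theorem \ref{thm:lower}). Among continuous densities with nonincreasing failure rate, only the log-convex ones have this property for all parameters (Theorem \ref{thm:converse}). Under (A) alone, with $c_0\geq\mu$ and $x=0$, risk aversion can shorten the discounted lifetime by any factor below $1+\log(1+\lambda/\beta)$ (Theorem \ref{thm:factor}).

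Recovering a utility from a policy is the inverse optimal problem of Kurz \cite{Kurz} and Chang \cite{Chang}; see also the indeterminacy theorem of Boldrin and Montrucchio \cite{BM}. The closest results known to us are those of He and Huang \cite{HH} and of Cox, Hobson and Ob{\l}\'oj \cite{CHO}, who characterize optimal consumption and investment policies in diffusion markets. From this literature we take the idea of reading the Euler equation as a linear equation for the marginal utility. In our model the equation is nonlocal, it degenerates where $\gamma=\mu$, and ruin adds a source term. Ruin also makes the normalization $U(0)=0$ matter, and this is the origin of \eqref{eq:criterion}.

For linear utility, log-convex densities and tails were used by Kyprianou, Rivero and Song \cite{KRS} and by Loeffen and Renaud \cite{LR}. Optimality of a threshold under a cap is due to Gerber and Shiu \cite{GS} for exponential claims and to Kyprianou, Loeffen and P\'erez \cite{KLP} for completely monotone densities. Dividing a Volterra equation by its log-convex kernel is a classical device; see Friedman \cite{Fr}. We construct the value function directly and do not use the differentiability or verification theorems of \cite{BP}.

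\section{Some properties of monotone dividend rules}\label{sec:rules}

From now on (A) is in force. Then $K\geq\beta$, and $f=kK/\lambda$ is positive, bounded and strictly decreasing. Moreover, for $0\leq u\leq y$,
\begin{equation}\label{eq:ratio}
x\mapsto K(x-y)/K(x-u)\quad\text{is nonincreasing on }[y,\infty).
\end{equation}
Write $(f*h)(x)=\int_0^xf(x-y)h(y)\,dy$. For continuous $h$ put
\begin{equation*}
\cK h=(\beta+\lambda)h-\lambda f*h=(K*h)'.
\end{equation*}
If $h$ also has bounded variation on $[0,x]$, integration by parts gives
\begin{equation}\label{eq:parts}
\cK h(x)=h(0)K(x)+\int_0^xK(x-y)\,dh(y).
\end{equation}
We often use the following consequence of the Neumann series. Let $a>0$ on $[x_0,T)$, with $1/a$ and $w$ locally bounded. Then, on this interval,
\begin{equation}\label{eq:pos}
aw=B+\int_{x_0}^{\,\cdot}K(\cdot-y)w(y)\,dy,\ \ B\geq0\quad\Longrightarrow\quad w\geq0,\ \ aw\geq B.
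\end{equation}

We need rules with jumps as well as regular ones. A \emph{rule} is a nondecreasing function $\gamma\colon[0,\infty)\to[0,c_0]$ which equals $c_0$ for large $x$ and is normalized as follows. Let
\begin{equation*}
m=m_\gamma=\inf\{x\colon\gamma(x)\geq\mu\},
\end{equation*}
so that $m=\infty$ exactly when $c_0<\mu$. We require that $\gamma$ be right-continuous on $[0,m)$ and left-continuous on $(m,\infty)$, and that $\gamma(m)=\mu$ if $m<\infty$. The \emph{threshold rule} $\theta_b$ equals $0$ on $[0,b)$, $\min\{c_0,\mu\}$ at $b$, and $c_0$ on $(b,\infty)$.

The drift $a=\mu-\gamma$ is nonincreasing, and $\{a=0\}$ is empty or a closed interval. Hence the equation $x_t=x+\int_0^ta(x_s)\,ds$ has exactly one solution in $[0,\infty)$. This solution is monotone and stops if it reaches $\{a=0\}$, and the distance between two solutions never increases. It follows that $c_t=\gamma(X_t)1_{\{t<\tau\}}$ is admissible, and that $X$ stays at or below $m$ if it starts at $0$. A larger rule or a smaller initial capital gives pathwise smaller reserves. So $L_\gamma$ is nondecreasing, and $L_\eta\leq L_\gamma$ whenever $\eta\geq\gamma$.

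For this strategy we put
\begin{equation*}
R_\gamma\phi(x)=\E_x\int_0^\tau e^{-\beta t}\phi(X_t)\,dt,\qquad \delta(\gamma)=\beta+\lambda-\mu G_\gamma(0),
\end{equation*}
where $G_\gamma=\lambda R_\gamma f$ and $L_\gamma=R_\gamma1$, as in \eqref{eq:GL}. Condition \eqref{eq:criterion} says that $\delta(\gamma)>0$.

We write $\gamma_n\to\gamma$ if there are $\varepsilon_n\to0$ such that $\gamma_n(x)\leq\gamma(x+\varepsilon_n)+\varepsilon_n$ and $\gamma(x)\leq\gamma_n(x+\varepsilon_n)+\varepsilon_n$ for all $x\geq0$. A rule equal to $c_0$ on $(b,\infty)$ is a limit of regular rules $\gamma_n$ equal to $c_0$ on $[b+1/n,\infty)$. To see this, interpolate it linearly on a fine grid and perturb the values at the nodes.

\begin{lem}\label{lem:resolvent}
Let $\gamma$ be a rule, let $\phi$ be bounded and uniformly continuous, and let $h=R_\gamma\phi$.
\begin{enumerate}[\upshape (i)]
\item The function $h$ is the only bounded continuous solution of
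\begin{equation}\label{eq:linear}
ah'=D,\qquad\text{where } D=\cK h-\phi.
\end{equation}
This means that $D=0$ on $\{a=0\}$, and that on $\{a\neq0\}$ the function $h$ is locally absolutely continuous with density $h':=D/a$.
\item For every $x<m$ we have $\inf_{[x,m)}|D|=0$.
\item If $\gamma_n\to\gamma$, then $R_{\gamma_n}\phi\to h$ uniformly. In particular $\delta(\gamma_n)\to\delta(\gamma)$.
\item If $\eta$ is another rule, and either $c_0<\mu$ or $m_\eta<m_\gamma$, then
\begin{equation}\label{eq:compare}
R_\gamma\phi(0)-R_\eta\phi(0)=R_\eta\big[(\eta-\gamma)h'\big](0).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Conditioning on the first claim shows that $h$ is a fixed point of
\begin{equation}\label{eq:T}
T_\gamma h(x)=\int_0^\infty e^{-(\beta+\lambda)t}(\phi+\lambda f*h)(x_t)\,dt.
\end{equation}
This map contracts the supremum norm by the factor $\lambda/(\beta+\lambda)$ and preserves continuity. A bounded continuous $h$ is a fixed point if and only if $t\mapsto h(x_t)$ has derivative $D(x_t)$ for every starting point. Substituting $y=x_t$ on $\{a\neq0\}$ shows that this is equivalent to \eqref{eq:linear}.

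(ii) The function $D$ is continuous. If $m<\infty$, then $D(m)=0$. If $m=\infty$, use $|h'|\geq|D|/\mu$ and the boundedness of $h$.

(iii) Consider the solutions $x_t$ for $\gamma$ and $\gamma_n$ with the same starting point. While their distance exceeds $\varepsilon_n$, it grows at rate at most $\varepsilon_n$. So it never exceeds $\varepsilon_n(1+t)$. Since $\phi+\lambda f*h$ is uniformly continuous, $\|T_{\gamma_n}h-h\|_\infty\to0$. Finally, $\|R_{\gamma_n}\phi-h\|_\infty\leq(1+\lambda/\beta)\|T_{\gamma_n}h-h\|_\infty$.

(iv) Under $\eta$ the process started at $0$ stays in an interval on which $\mu-\gamma$ has a positive lower bound. On it $h$ is Lipschitz and $(\mu-\eta)h'-\cK h=-\phi-(\eta-\gamma)h'$. Dynkin's formula gives \eqref{eq:compare}.
\end{proof}

Since $\cK1=K$, part (i) gives
\begin{equation}\label{eq:RK}
R_\gamma K=1,\qquad\text{and hence}\qquad G_\gamma=R_\gamma(kK)\leq k(0).
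\end{equation}

The next lemma will be applied both to \eqref{eq:linear} and to the nonlinear Hamilton-Jacobi-Bellman equation. Its two parts correspond to the two signs of the drift.

\begin{lem}\label{lem:sign}
Let $z>0$, let $p$ be continuous on $[0,T)$, and put $D=\cK p-z\lambda f$. Suppose that, for some $x_0<T$, the function $p$ is nonincreasing on $[0,x_0]$ and $D(x_0)\geq0$.
\begin{enumerate}[\upshape (i)]
\item Suppose that on $[x_0,T)$ the function $p$ is locally absolutely continuous with $ap'=D$, where $a>0$ and $1/a$ is locally bounded. Then $\inf_{[x,T)}D>0$ for every $x\in(x_0,T)$.
\item Suppose that $T=\infty$, that $p$ is strictly decreasing near each $x>x_0$ with $D(x)>0$, and that $p$ is strictly increasing near each $x>x_0$ with $D(x)<0$. Then $p$ is strictly decreasing on $[x_0,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:parts} we have $D(x)=B(x)+\int_{x_0}^xK(x-y)p'(y)\,dy$, where
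\begin{equation}\label{eq:B}
\frac{B(x)}{K(x)}=p(0)-zk(x)+\int_0^{x_0}\frac{K(x-y)}{K(x)}\,dp(y).
\end{equation}
The right-hand side is strictly increasing, by (A), \eqref{eq:ratio} and $dp\leq0$. Also $B(x_0)=D(x_0)\geq0$. Now \eqref{eq:pos} gives $D\geq B\geq\beta B/K$, and the claim follows.

(ii) Let $\underline p(x)=\min_{[0,x]}p$ and $d=p-\underline p$, so that $d\geq0$ and $d=0$ on $[0,x_0]$. Suppose the claim is false. Then there are $x_0\leq x_1<x_2$ such that
\begin{equation*}
\underline p\ \text{is constant on }[x_1,x_2],\qquad d(x_1)=0,\qquad d(x_2)=\max_{[0,x_2]}d.
\end{equation*}
Indeed, if $d\not\equiv0$, take such an $x_2$ with $d(x_2)>0$ and let $x_1$ be the last zero of $d$ before it. If $d\equiv0$, take an interval on which $p$ is constant.

We have $p\geq p(x_1)$ on $[0,x_1]$ and $p\leq p(x_2)$ on $[x_1,x_2]$. So the hypotheses give $D(x_1)\geq0\geq D(x_2)$. Write $D=B+\cK d$ with $B=\cK\underline p-z\lambda f$. Since $\cK d(x_1)\leq0$, we get $B(x_1)\geq0$. As in \eqref{eq:B}, the ratio $B/K$ increases strictly on $[x_1,x_2]$, so $B(x_2)>0$. Finally $\cK d(x_2)\geq\beta d(x_2)\geq0$. Thus $D(x_2)>0$, a contradiction.
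\end{proof}

\begin{lem}\label{lem:G}
For every rule $\gamma$ the function $G_\gamma$ is positive and strictly decreasing, and $G_\gamma'<0$ on $[0,m_\gamma)$.
\end{lem}

\begin{proof}
Positivity follows from $f>0$. Apply Lemma \ref{lem:sign} with $p=G_\gamma$ and $z=1$. If $D\geq0$ somewhere in $[0,m)$, let $x_0$ be the first such point. Then part (i) with $T=m$ contradicts Lemma \ref{lem:resolvent}(ii). So $D<0$ on $[0,m)$. If $m<\infty$, then $D(m)=0$ and $a\leq0$ on $[m,\infty)$, and part (ii) applies with $x_0=m$.
\end{proof}

\section{The Hamilton-Jacobi-Bellman equation and the inverse problem}\label{sec:HJB}

If $\psi(x)=z+\int_0^xp(y)\,dy$, then $\cK\psi=zK+K*p$. So the Hamilton-Jacobi-Bellman equation of \cite{BP} for $\psi$ can be written as
\begin{equation}\label{eq:HJB}
\max_{0\leq c\leq c_0}\{(\mu-c)p(x)+U(c)\}=g(x),\qquad g=zK+K*p.
\end{equation}
For continuous $p$ the function $g$ is continuously differentiable, and $g'=\cK p-z\lambda f$ is the function $D$ of Lemma \ref{lem:sign}. We begin with the standard verification argument.

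\begin{lem}\label{lem:verif}
Let $U$ be continuous on $[0,c_0]$, let $z>0$, and let $p$ be a positive, bounded and continuous solution of \eqref{eq:HJB}. Suppose that for each $x$ the maximum is attained at $\gamma(x)$, where $\gamma$ is a rule. Then $v(x)=z+\int_0^xp(y)\,dy$, and $\gamma$ is optimal for every initial capital. If $U$ is strictly concave, no other strategy is optimal.
\end{lem}

\begin{proof}
Let $\psi=z+\int_0^\cdot p$, extended by zero to $(-\infty,0)$. It is bounded, because $\beta\psi\leq g\leq\mu\sup p+\max U$. For an admissible strategy, Dynkin's formula gives
\begin{equation*}
\psi(x)-v_c(x)=\E_x\int_0^\tau e^{-\beta t}\big[g(X_t)-(\mu-c_t)p(X_t)-U(c_t)\big]\,dt.
\end{equation*}
The integrand is nonnegative and vanishes when $c_t=\gamma(X_t)$. If $U$ is strictly concave, it vanishes only then. In that case an optimal $X$ solves $\dot x=\mu-\gamma(x)$ between claims. This determines $X$, and by right-continuity also $c$.
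\end{proof}

We now solve \eqref{eq:HJB} for the utility. For a rule $\gamma$ let $\gamma^{-1}(u)=\inf\{x\colon\gamma(x)\geq u\}$ and
\begin{equation}\label{eq:V}
V_\gamma(c)=\delta(\gamma)+\int_0^cG_\gamma\big(\gamma^{-1}(u)\big)\,du,\qquad 0\leq c\leq c_0.
\end{equation}
By Lemma \ref{lem:G} this function is concave and strictly increasing.

\begin{lem}\label{lem:V}
For every rule $\gamma$, equation \eqref{eq:HJB} holds with $U=V_\gamma$, $z=1$ and $p=G_\gamma$, and the maximum is attained at $\gamma(x)$. Moreover,
\begin{equation}\label{eq:deltabound}
\delta(\gamma)\geq\beta-k(0)\,\gamma(\mu/\beta).
\end{equation}
\end{lem}

\begin{proof}
The function $p$ is continuous and decreasing, and \eqref{eq:linear} gives $dg=(\mu-\gamma)\,dp$ as measures. Both sides vanish on $\{\gamma=\mu\}$. Hence
\begin{equation}\label{eq:diff}
d\big[g(y)-(\mu-c)p(y)\big]=\big(c-\gamma(y)\big)\,dp(y).
\end{equation}
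Consider $M(c)=\inf_{y\geq0}\{g(y)-(\mu-c)p(y)\}$, a concave Lipschitz function on $[0,c_0]$. By \eqref{eq:diff}, the infimum is attained at every $x$ such that $\gamma\leq c$ on $[0,x)$ and $\gamma\geq c$ on $(x,\infty)$.

One such point is $\gamma^{-1}(c)$. So $p(\gamma^{-1}(c))$ is a supergradient of $M$ at $c$, and $M(0)=g(0)-\mu p(0)=\delta(\gamma)$. Therefore $M=V_\gamma$, which gives $(\mu-c)p(x)+V_\gamma(c)\leq g(x)$ for all $x$ and $c$. For $c=\gamma(x)$ the infimum is attained at $x$, so equality holds.

Let $b=\mu/\beta$. Then $g(b)\geq\beta+\beta bp(b)=\beta+\mu p(b)$. Integrating \eqref{eq:diff} with $c=0$ gives
\begin{equation*}
\delta(\gamma)=g(b)-\mu p(b)+\int_0^b\gamma\,dp\geq\beta-\gamma(b)p(0).
\end{equation*}
Now \eqref{eq:deltabound} follows from \eqref{eq:RK}.
\end{proof}

Next we solve \eqref{eq:HJB} for a given utility, by shooting in $z$. We use the basic theory of Volterra equations \cite[Chapters 12 and 13]{GLS}. If $q$ and $\Theta$ are continuous and $\Theta$ has at most linear growth, then $g=q+K*\Theta(g)$ has a continuous solution on $[0,\infty)$. As long as it stays in an open set on which $\Theta$ is locally Lipschitz, this solution is unique and depends continuously on $q$, locally uniformly.

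\begin{lem}\label{lem:exist}
Let $U\in\cU$. There are $z>0$ and a positive, continuous, strictly decreasing solution $p$ of \eqref{eq:HJB} for which the maximizer is a regular rule.
\end{lem}

\begin{proof}
For real $p$ let $H(p)=\max_{0\leq c\leq c_0}\{(\mu-c)p+U(c)\}$. The maximizer $I(p)$ equals $c_0$ for $p\leq U'(c_0)$ and $(U')^{-1}(p)$ otherwise. The function $H$ is convex and continuously differentiable, with $H'=\mu-I$. Since the unique maximizer is positive, $H(p)>\mu p$.

Let $p_*=U'(\mu)$ if $c_0\geq\mu$, let $p_*=0$ otherwise, and put $g_*=H(p_*)$. Then $H'>0$ on $(p_*,\infty)$. The inverse $\Theta\colon[g_*,\infty)\to[p_*,\infty)$ of $H$ is continuous, is locally Lipschitz on $(g_*,\infty)$, and satisfies $\Theta(g)\leq g/\mu$.

\emph{Step 1: the choice of $z$.} For $z>g_*/(\beta+\lambda)$ solve $g=zK+K*\Theta(g)$ on the maximal interval $[0,T_z)$ on which $g>g_*$. With $p=\Theta(g)$ we have $H'(p)p'=g'=D$. Let $S$ be the set of those $z$ for which $D\geq0$ somewhere in $[0,T_z)$, and let $x_z$ be the first such point. By Lemma \ref{lem:sign}(i), $D>0$ on $(x_z,T_z)$. Hence $S$ is open.

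The set $S$ is not empty. Indeed, $g\geq\beta z+\beta\int_0^\cdot p$. If $\beta z>g_*$, this gives $T_z=\infty$, $p\geq\Theta(\beta z)>0$ and $g\to\infty$. From now on $z=\inf S$. Then $z>0$ and $z\notin S$.

\emph{Step 2: positive drift.} Take $z_n\in S$ with $z_n\downarrow z$ and $x_{z_n}\to m\in[0,\infty]$. The solutions $g_n$, stopped at $x_{z_n}$, are nonincreasing and uniformly bounded. By the formula for $D$ they are also uniformly Lipschitz. A subsequence converges locally uniformly to a nonincreasing $g\geq g_*$, and $p=\Theta(g)$ solves \eqref{eq:HJB} for $x\leq m$. Since $z\notin S$, we have $D(x)<0$ at each $x\leq m$ with $g(x)>g_*$. If $m<\infty$, then $D(m)=\lim g_n'(x_{z_n})\geq0$, and so $g(m)=g_*$.

If $g$ never reaches $g_*$, then $m=\infty$ and $p$ is a positive, strictly decreasing solution on $[0,\infty)$. In this case go to Step 4.

Otherwise replace $m$ by the first point at which $g=g_*$. We still have $D(m)\geq0$: if $m$ has changed, then $g$ is constant to the right of it. Also $p$ decreases strictly on $[0,m]$ and $p(m)=p_*$. The case $p_*=0$ is impossible, since it would give $D(m)=-\lambda(f*p)(m)-z\lambda f(m)<0$. Hence $c_0\geq\mu$.

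\emph{Step 3: continuation beyond $m$.} Suppose first that $c_0>\mu$. Then $H$ decreases strictly on $(-\infty,p_*]$ and is affine on $(-\infty,0]$. Extend the inverse of this branch from $[g_*,\infty)$ to a continuous, strictly decreasing function $\Theta_-$ of linear growth on $\mathbb R$. Continue $p$ to $[m,\infty)$ as a continuous solution of $p=\Theta_-(zK+K*p)$. Since $g'=D$, Lemma \ref{lem:sign}(ii) applies and $p$ is strictly decreasing. So $p\leq p_*$ on $[m,\infty)$, and $H(p)=g$ there.

Suppose now that $c_0=\mu$. Then $H=g_*$ on $(-\infty,p_*]$. Define $p$ on $[m,\infty)$ by the linear Volterra equation $D=0$, so that $g=g_*$ there. If $m>0$, we already had $D(m)=0$, because $D<0$ on $[0,m)$. So $p$ is continuous. If $m=0$, the value $p(0)=p_*$ is replaced by $zk(0)$, which is at most $p_*$ because we had $D(0)\geq0$. Again Lemma \ref{lem:sign}(ii) shows that $p$ is strictly decreasing, and $H(p)=g$ follows.

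In both cases $D\geq0$ on $[m,\infty)$, whereas $D$ would be negative at a first zero of $p$. Hence $p>0$.

\emph{Step 4: the maximizer.} Since $\beta\int_0^xp\leq g(x)=H(p(x))$ is bounded, $p$ decreases to $0$. So $\gamma=I(p)$ is positive and continuous, and it increases strictly until it reaches $c_0$ at a finite level. Finally $\gamma(0)\leq\mu$, because $c_0\leq\mu$ or $p(0)\geq U'(\mu)$.
\end{proof}

We can now describe all optimal strategies.

\begin{thm}\label{thm:main}
Assume {\upshape(A)}, and let $c_0>0$ be arbitrary.
\begin{enumerate}[\upshape (i)]
\item For each $U\in\cU$ there is a regular rule $\gamma_U$ which gives the unique optimal strategy for every initial capital.
\item A regular rule $\gamma$ equals $\gamma_U$ for some $U\in\cU$ if and only if
\begin{equation*}
\mu\,G_\gamma(0)<\beta+\lambda.
\end{equation*}
\item If $\gamma=\gamma_U$ and $\gamma(0)<\mu$, then $v'=v(0)G_\gamma$, and $U=v(0)V_\gamma$ on $[\gamma(0),c_0]$. Thus the rule determines the utility on the range of rates that it uses, up to a constant factor.
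\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:verif} and \ref{lem:exist}.

Let $\gamma=\gamma_U$, and take $z=v(0)$ and $p=v'$ from these lemmas. Then $g=H(p)$ and $a=\mu-\gamma=H'(p)$. Where $a\neq0$, the inverse function theorem gives $ap'=g'=D$. Where $a(x)=0$, the function $g$ takes the value $\min H$. So $D(x)=0$ if $x>0$, and $D(x)\geq0$ if $x=0$.

If $\gamma(0)<\mu$, then $p$ solves \eqref{eq:linear} with $\phi=z\lambda f$. Hence $p=zG_\gamma$. Comparing \eqref{eq:HJB} with Lemma \ref{lem:V} gives $U(\gamma(x))=zV_\gamma(\gamma(x))$ for all $x$. This proves (iii).

If $\gamma(0)=\mu$, then $G_\gamma(0)=k(0)$, and $D(0)\geq0$ says that $p(0)\geq zk(0)$. In both cases, therefore,
\begin{equation*}
\mu zG_\gamma(0)\leq\mu p(0)<H(p(0))=(\beta+\lambda)z.
\end{equation*}
This proves necessity in (ii).

Conversely, let $\gamma$ be a regular rule with $\delta(\gamma)>0$. The derivative of $V_\gamma$ is positive and continuous. It is constant on $[0,\gamma(0)]$ and, by Lemma \ref{lem:G}, strictly decreasing on $[\gamma(0),c_0]$. Define
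\begin{equation}\label{eq:U}
U(c)=
\begin{cases}
V_\gamma(c)-\delta(\gamma)\big(1-\sqrt{c/\gamma(0)}\,\big)^2, & 0\leq c\leq\gamma(0),\\
V_\gamma(c), & \gamma(0)\leq c\leq c_0,\\
V_\gamma(c_0)+V_\gamma'(c_0)\log(1+c-c_0), & c\geq c_0.
\end{cases}
\end{equation}
Then $U(0)=0$, and $U'$ is continuous and decreases strictly from $\infty$ to $0$. So $U\in\cU$. On $[0,c_0]$ we have $U\leq V_\gamma$, with equality on the range of $\gamma$. Hence the conclusion of Lemma \ref{lem:V} remains true with $U$ in place of $V_\gamma$. By Lemma \ref{lem:verif}, $\gamma=\gamma_U$.
\end{proof}

\begin{rem}
By \eqref{eq:RK}, \emph{every} regular rule is optimal for some $U\in\cU$ if $\mu\lambda f(0)<(\beta+\lambda)^2$. For any parameters satisfying (A), inequality \eqref{eq:deltabound} gives the same conclusion for every regular rule with $\gamma(\mu/\beta)<\beta/k(0)$. So even for exponential claims an optimal rule can be convex or singular on $[0,s]$, and it can reach the cap at an arbitrarily high level.
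\end{rem}

\begin{rem}
The construction also covers the multi-layer strategies of \cite{AH}. Let $\gamma$ be a rule with finitely many values, $\gamma(0)>0$ and $\delta(\gamma)\geq0$. On $[0,\gamma(0)]$ replace $V_\gamma$ by the chord from the origin. The result is a piecewise linear concave utility vanishing at zero. By Lemmas \ref{lem:verif} and \ref{lem:V}, $\gamma$ is optimal for it.
\end{rem}

\section{Lower bounds for the reserve level and the lifetime}\label{sec:bounds}

Theorem \ref{thm:main} turns statements about all utilities into statements about rules with $\delta>0$. We first locate the risk-neutral strategy in these terms.

\begin{lem}\label{lem:threshold}
The function $b\mapsto\delta(\theta_b)$ is continuous, strictly increasing and eventually positive. Let $b_*=\min\{b\geq0\colon\delta(\theta_b)\geq0\}$. Then $\theta_{b_*}$ is optimal for $U(c)=c$.
\end{lem}

\begin{proof}
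Continuity follows from Lemma \ref{lem:resolvent}(iii), and positivity for $b>\mu/\beta$ from \eqref{eq:deltabound}. For $b<b'$ apply \eqref{eq:compare} with $\gamma=\theta_{b'}$, $\eta=\theta_b$ and $\phi=\lambda f$. The right-hand side is negative by Lemma \ref{lem:G}, since under $\eta$ the process spends positive expected time in $[b,b')$. So $\delta(\theta_{b'})>\delta(\theta_b)$.

By Lemmas \ref{lem:verif} and \ref{lem:V}, the rule $\theta_b$ is optimal for $V_{\theta_b}(c)=\delta(\theta_b)+c\,G_{\theta_b}(b)$. This settles the case $\delta(\theta_{b_*})=0$. Otherwise $b_*=0$, and $\theta_0$ maximizes a positive combination of the discounted lifetime and the discounted dividends. It also gives pathwise the smallest reserves among admissible strategies, so it minimizes the lifetime. Therefore it maximizes the dividends.
\end{proof}

We write $L_*=L_{\theta_{b_*}}$. The next lemma relates $L_\gamma$ to $G_\gamma$.

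\begin{lem}\label{lem:rho}
If $f$ is log-convex, then for every rule $\gamma$ the function $\rho=-L_\gamma'/G_\gamma'$ is nonnegative and nondecreasing on $[0,m_\gamma)$.
\end{lem}

\begin{proof}
We have $L_\gamma'\geq0>G_\gamma'$. The drift cancels in the ratio, so $\rho$ is continuous. Suppose that $x_0<m$ and $\kappa:=\rho(x_0)=\max_{[0,x_0]}\rho$. We show that $\rho\geq\kappa$ on $[x_0,m)$. This suffices: given $x<y<m$, choose for $x_0$ a maximizer of $\rho$ on $[0,x]$.

Let $h=L_\gamma+\kappa G_\gamma$ and $w=h'=(\rho-\kappa)|G_\gamma'|$. Then $w\leq0$ on $[0,x_0]$, and the continuous function $D=aw$ vanishes at $x_0$. For $x_0\leq y<m$ and $x\geq y$ put
\begin{equation*}
B_y(x)=h(0)K(x)-1-\kappa\lambda f(x)+\int_0^yK(x-u)w(u)\,du.
\end{equation*}
By \eqref{eq:parts} and \eqref{eq:linear},
\begin{equation}\label{eq:By}
a(x)w(x)=B_y(x)+\int_y^xK(x-u)w(u)\,du,\qquad y\leq x<m.
\end{equation}
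Let $B=B_{x_0}$. Then $B(x_0)=0$, the function $B$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:Bprime}
\frac{B'(x)}{\lambda f(x)}=-h(0)-\kappa\frac{f'(x)}{f(x)}+\int_0^{x_0}\frac{f(x-u)}{f(x)}\,|w(u)|\,du.
\end{equation}
The right-hand side is nonincreasing, because $f$ is log-convex.

Suppose that $w$ takes a negative value in $(x_0,m)$, and let $x_1$ be the infimum of such points. Then $w\geq0$ on $[x_0,x_1]$ and $D(x_1)=0$. So \eqref{eq:By} gives $B(x_1)\leq0$. By \eqref{eq:pos}, $B$ takes a negative value in $[x_0,x_1+\varepsilon]$ for each $\varepsilon>0$. Hence \eqref{eq:Bprime} is negative on $(x_1,\infty)$, and $B$ is nonpositive and strictly decreasing on $[x_1,\infty)$. Together with \eqref{eq:ratio} and the monotonicity of $K$, this shows that
\begin{equation*}
\frac{B_{x_1}(x)}{K(x-x_0)}=\frac{B(x)}{K(x-x_0)}+\int_{x_0}^{x_1}\frac{K(x-u)}{K(x-x_0)}\,w(u)\,du
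\end{equation*}
is strictly decreasing on $[x_1,\infty)$. It vanishes at $x_1$. Apply \eqref{eq:pos} to $-w$, using \eqref{eq:By} with $y=x_1$. We get $D(x)\leq B_{x_1}(x)\leq\beta B_{x_1}(x)/K(x-x_0)$ on $[x_1,m)$. This contradicts Lemma \ref{lem:resolvent}(ii).
\end{proof}

For $U\in\cU$ let $\ell_U$ be the first level at which $\gamma_U$ equals $\min\{c_0,\mu\}$. If $c_0\geq\mu$, this is the level up to which the company accumulates reserves.

\begin{thm}\label{thm:lower}
Assume {\upshape(A)}, and let $c_0>0$ be arbitrary.
\begin{enumerate}[\upshape (i)]
\item We have $\inf_{U\in\cU}\ell_U=b_*$. If $b_*>0$, the infimum is not attained.
\item If $f$ is log-convex, then $\inf_{U\in\cU}L_{\gamma_U}(x)=L_*(x)$ for every $x\geq0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $b>b_*$. Then $\delta(\theta_b)>0$. By Lemma \ref{lem:resolvent}(iii) and Theorem \ref{thm:main}, regular rules converging to $\theta_b$ are eventually of the form $\gamma_U$. They can be chosen equal to $c_0$ from $b+1/n$ on. Letting $b\downarrow b_*$ shows that the two infima are at most $b_*$ and $L_*(x)$. It remains to prove the lower bounds.

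(i) For $b>\ell_U$ apply \eqref{eq:compare} with $\gamma=\theta_b$, $\eta=\gamma_U$ and $\phi=\lambda f$. We have $\gamma_U\geq\theta_b$ at all levels visited under $\gamma_U$. So Lemma \ref{lem:G} gives $\delta(\theta_b)\geq\delta(\gamma_U)$. Letting $b\downarrow\ell_U$, we obtain $\delta(\theta_{\ell_U})\geq\delta(\gamma_U)>0$. Thus $\ell_U\geq b_*$. If $b_*>0$, then $\delta(\theta_{b_*})=0$ and the inequality is strict.

(ii) Let $\gamma=\gamma_U$ and $\eta=\theta_{b_*}$. If $b_*=0$, then $\eta\geq\gamma$ and we are done. So let $b_*>0$. By (i) we have $b_*<m_\gamma$. Put $\kappa=\rho(b_*)\geq0$ and $h=L_\gamma+\kappa G_\gamma$. By Lemma \ref{lem:rho}, $h'\leq0$ on $[0,b_*]$ and $h'\geq0$ on $[b_*,m_\gamma)$. Hence $(\eta-\gamma)h'\geq0$ on $[0,m_\gamma)$, and \eqref{eq:compare} gives
\begin{equation*}
L_\gamma(0)-L_*(0)\geq\kappa\big(G_\eta(0)-G_\gamma(0)\big)=\frac{\kappa\,\delta(\gamma)}{\mu}\geq0.
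\end{equation*}

On $[0,b_*)$ the difference $\Delta=L_\gamma-L_*$ satisfies
\begin{equation*}
\mu\Delta'=\gamma L_\gamma'+\Delta(0)K+K*\Delta'.
\end{equation*}
By \eqref{eq:pos} we have $\Delta'\geq0$, so $\Delta\geq0$ on $[0,b_*]$.

For $x>b_*$ run both strategies with the same claims. Let $\sigma$ be the first time at which $X^\eta\leq b_*$. Before $\sigma$ the rule $\eta$ pays at the maximal rate, so $X^\gamma\geq X^\eta$ on $[0,\sigma]$. Extend the lifetimes by zero to negative arguments. On $\{\sigma<\infty\}$ we then have $L_\gamma(X^\gamma_\sigma)\geq L_\gamma(X^\eta_\sigma)\geq L_*(X^\eta_\sigma)$. The strong Markov property gives $L_\gamma(x)\geq L_*(x)$.
\end{proof}

Log-convexity of the density cannot be weakened to log-convexity of the tail. In fact, every claim law between the two classes gives a counterexample.

\begin{thm}\label{thm:converse}
Suppose that the claims have finite mean, a density $f$ continuous on $[0,\infty)$ and a nonincreasing failure rate, and that $f$ is not log-convex. Then for every $\beta>0$ there are $\lambda>0$ and $\mu>\lambda\E Y_1$ such that, for each $c_0\geq\mu$, some $U\in\cU$ satisfies $L_{\gamma_U}(0)<L_*(0)$.
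\end{thm}

\begin{proof}
Condition (A) holds for all $\lambda$ and $\beta$. Write $f=\Lambda(F)$, where $\Lambda$ is continuous and strictly decreasing. If $\Lambda$ were convex, then $\log f$ would have the nondecreasing right derivative $\Lambda'_+(F)$. So $\Lambda$ exceeds one of its chords somewhere. That is, there are $\alpha>0$ and $y_1<y_2$ such that the maximum of $f+\alpha F$ over $[y_1,y_2]$ is attained only at interior points. Let $x_0$ be the largest of them.

Since $f$ is strictly decreasing, we can choose $y_1<x_1<x_0<x_2<y_2$ with $\langle f\rangle=f(x_0)$, where $\langle\cdot\rangle$ is the average over $[x_1,x_2]$. By the choice of $x_0$ we then have $\langle F\rangle<F(x_0)$. After a small increase of $x_2$,
\begin{equation}\label{eq:averages}
\langle f\rangle<f(x_0),\qquad\langle\oF\rangle>\oF(x_0).
\end{equation}

Let $\mu=\beta^2/(\lambda f(x_0))$ and $\lambda\to0$. The net profit condition eventually holds. For small $\lambda$ let $\gamma$ be the rule equal to $0$ on $[0,x_1)$, to $\mu-\beta(x_2-x)$ on $[x_1,x_2]$, and to $c_0$ above $x_2$. None of the quantities below depends on $c_0\geq\mu$.

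The probability of a claim in a fixed time interval tends to zero. Without claims, the reserves go from $0$ to $x_1$ in time $x_1/\mu\to0$ and then follow the curve $x_2-(x_2-x_1)e^{-\beta t}$. Under $\theta_b$ they reach $b$ in time $b/\mu$ and stay there. Hence, for bounded continuous $\phi$,
\begin{equation*}
\beta R_\gamma\phi(0)\to\langle\phi\rangle,\qquad\beta R_{\theta_b}\phi(0)\to\phi(b),
\end{equation*}
the latter locally uniformly in $b$. Taking $\phi=f$ we find
\begin{equation*}
\delta(\gamma)\to\beta\Big(1-\frac{\langle f\rangle}{f(x_0)}\Big)>0,\qquad
\delta(\theta_b)\to\beta\Big(1-\frac{f(b)}{f(x_0)}\Big).
\end{equation*}
By Lemma \ref{lem:threshold}, the second limit implies $b_*\to x_0$. Next, \eqref{eq:RK} says that $\beta L_\eta=1-\lambda R_\eta\oF$ for every rule $\eta$. Therefore
\begin{equation*}
\frac{\beta^2}{\lambda}\big(L_*(0)-L_\gamma(0)\big)\to\langle\oF\rangle-\oF(x_0)>0.
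\end{equation*}
Fix $\lambda$ so small that $\delta(\gamma)>0$ and $L_\gamma(0)<L_*(0)$. Both inequalities persist for regular rules close to $\gamma$, and Theorem \ref{thm:main}(ii) supplies the utility.
\end{proof}

Our last example shows that under (A) the bound does not survive even up to a constant. Note that $1/(\beta+\lambda)$ is the discounted lifetime of a company ruined by its first claim.

\begin{thm}\label{thm:factor}
Let $\lambda,\beta,\mu,\varepsilon>0$ and $c_0\geq\mu$. There are a claim distribution satisfying {\upshape(A)} and the net profit condition, and a utility $U\in\cU$, such that
\begin{equation*}
L_{\gamma_U}(0)<\frac{1+\varepsilon}{\beta+\lambda},\qquad
L_*(0)>\frac{1+\log(1+\lambda/\beta)-\varepsilon}{\beta+\lambda}.
\end{equation*}
\end{thm}

\begin{proof}
Put $\kappa=(\beta+\lambda)/\mu$ and $K_0(x)=(\beta+\lambda)e^{-\kappa x}$. Choose $0<b<m$ with
\begin{equation*}
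\log(1+\lambda/\beta)-\varepsilon<\kappa b<\kappa m<\log(1+\lambda/\beta).
\end{equation*}
Then $K_0>\beta$ on $[0,m]$. Let $\eta$ be a rule with $m_\eta\leq m$. By \eqref{eq:T}, the restriction of $R_\eta\phi$ to $[0,m]$ depends only on the restrictions of $f$ and $\phi$ to $[0,m]$, and it does so continuously in the supremum norm. Let $R^0_\eta$ be this operator for a claim law with $K=K_0$ on $[0,m]$. Lemma \ref{lem:resolvent}(i) applies to it, since its proof does not use log-convexity.

Let $L=R^0_{\theta_b}1$ and $y=\cK L=L(0)K_0+K_0*L'$. Then $y=1+\mu L'$ on $[0,b)$ and $y(b)=1$. On $[0,b)$ we get $y'=-\kappa y+(\beta+\lambda)L'=-\kappa$. Hence
\begin{equation}\label{eq:long}
(\beta+\lambda)R^0_{\theta_b}1(0)=y(0)=1+\kappa b.
\end{equation}
Next fix a regular rule $\gamma$ with $m_\gamma=m$ and with $\gamma(0)$ so close to $\mu$ that
\begin{equation}\label{eq:short}
(\beta+\lambda)R^0_\gamma1(0)<1+\varepsilon.
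\end{equation}
This is possible because $X_t\leq(\mu-\gamma(0))t$, so the first claim causes ruin with probability close to one.

Under $\gamma$ the process spends positive expected time in $(b,m]$. So there is a continuous, strictly decreasing function $j$ on $[0,m]$ with
\begin{equation*}
j(b)=0,\qquad R^0_\gamma(jK_0)(0)<0.
\end{equation*}
It is enough to make $j$ small on $[0,b]$. For small $\alpha>0$ define the claim law on $[0,m]$ by
\begin{equation*}
\beta+\lambda\oF(x)=K(x)=K_0(x)\exp\Big(-\alpha\int_0^xj(u)\,du\Big),
\end{equation*}
and continue it beyond $m$ with the constant failure rate $f(m)/\oF(m)$. Then $f$ is continuous and $k=\kappa+\alpha j$ on $[0,m]$. Beyond $m$, the function $k$ is a positive multiple of $1-\beta/K$. So (A) holds. The failure rate is everywhere at least $k(m)$, which exceeds $\lambda/\mu$ for small $\alpha$. So $\lambda\E Y_1<\mu$.

By \eqref{eq:RK}, every rule $\eta$ with $m_\eta\leq m$ satisfies
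\begin{equation*}
\delta(\eta)=\mu R_\eta\big[(\kappa-k)K\big](0)=-\alpha\mu R_\eta(jK)(0).
\end{equation*}
Thus $\delta(\theta_b)<0$, which gives $b_*>b$ and $L_*(0)\geq L_{\theta_b}(0)$. For small $\alpha$ we also have $\delta(\gamma)>0$, so $\gamma=\gamma_U$ for some $U\in\cU$. The two inequalities now follow from \eqref{eq:long} and \eqref{eq:short} once $\alpha$ is small enough.
\end{proof}

\begin{rem}
We do not know whether $1+\log(1+\lambda/\beta)$ is the supremum of $L_*(0)/L_{\gamma_U}(0)$ under (A). Nor do we characterize the optimal rules when (A) fails.
\end{rem}

\end{document}
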